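\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\loss}{\operatorname{Loss}}

\title{Sublevel Set guarantees for Hierarchical Clustering\\ by a symmetry argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{meila20} uses a Linear Program to bound the distance from a given hierarchical clustering to every other one whose Dasgupta cost is no larger. This paper gives a short, self-contained proof of that bound, in which the constant $(n^3-n)/3$ comes from rotating a triple of points. It also corrects the indexing conventions of the original statement, which is false if they are read literally.
\end{abstract}

\section{Introduction}
\citet{dasgupta16} turned hierarchical clustering into an optimization problem by assigning a loss to each tree. Convex relaxations of this problem were given by \citet{roy16} and \citet{charikar17}. \citet{meila20} combined the first of these, a Linear Program (LP), with the {\em Sublevel Set (SS)} method of \citet{meila18}, and obtained a guarantee of the following kind.

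\begin{theorem}[Stability, informally]
Given the data and a tree, one LP yields a radius $\epsilon$ such that all trees that fit the data at least as well lie within distance $\epsilon$ of the given one.
\end{theorem}

The radius is called an {\em optimality interval (OI)}. The original proof quotes its two combinatorial ingredients without proving them. One is that trees satisfy the constraints of the LP. The other, which carries the argument, is that all binary trees on $n$ points have the same squared norm $(n^3-n)/3$.

This paper simplifies the second ingredient and proves everything else in full. \citet[Theorem 3]{dasgupta16} obtains the norm identity by tracking a cubic potential through the splits of the tree, and \citet[Lemma 6]{sun26} by induction. The closest argument to ours is that of \citet[Section 2.2]{wang18}. They subtract a sum over pairs from the loss and regroup the remainder over sets of three distinct points, which gives the value $2\binom n2+2\binom n3$. We count the {\em zeros} in the encoding of a tree, using ordered triples in which points may repeat. There are $n^3-n$ non-constant triples, and by symmetry the zeros correspond to one third of them. No recursion, separate term for pairs, or polynomial identity is needed. The earlier proofs are already short, so the saving in length is modest.

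Several ideas are borrowed. Counting the points outside the smallest cluster of a pair is the viewpoint of \citet{moseley17}. A factor $1/3$ due to symmetry is familiar from the analysis of random trees, as in \citet{charikar19}; here the tree is fixed and the triple varies. Rotating non-constant words is the device in the necklace proof of Fermat's little theorem \citep{golomb56}. Our check of the LP constraints follows \citet[Section 4.1]{charikar17}, and the passage from the LP value to the OI is that of \citet{meila20}.

Section \ref{sec:background} contains the definitions and the count. Section \ref{sec:ss} proves the main result, Theorem \ref{thm:ss}, and then explains how the printed conventions must be corrected.

\section{Preliminaries and the norm of a hierarchical clustering}
\label{sec:background}

\paragraph{Trees and their loss}
Let $n\geq2$ and $[n]=\{1,\ldots,n\}$. A hierarchical clustering, or {\em tree}, is obtained by splitting $[n]$ into two non-empty parts, and continuing in each part until only singletons remain. The sets that occur, including $[n]$, are its {\em clusters}. Any two clusters are nested or disjoint. Write $C_{ij}$ for the smallest cluster containing $i$ and $j$, so that $C_{ii}=\{i\}$. Following \citet{roy16} and \citet{charikar17}, we identify the tree with the $n\times n\times n$ array $X$ given by
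\begin{equation}\label{eq:x}
x_{ij}^t=\begin{cases}1&\text{if } t<|C_{ij}|,\\ 0&\text{otherwise,}\end{cases}
\qquad i,j\in[n],\quad t=0,\ldots,n-1.
\end{equation}
The index $t$ is the {\em level}. For a symmetric matrix of similarities $S\in\mathbb R^{n\times n}$ with zero diagonal, the loss of \citet{dasgupta16} is
\[
\loss(S,X)=\sum_{i<j}S_{ij}|C_{ij}|=\sum_{i<j}\sum_{t=0}^{n-1}S_{ij}x_{ij}^t .
\]
The last expression defines the loss for real arrays as well.

\paragraph{The Matrix Hamming distance and the norm}
Summing over the same indices as in the loss, we define the scalar product and the {\em Matrix Hamming distance} by
\[
\langle X,Y\rangle=\sum_{i<j}\sum_{t=0}^{n-1}x_{ij}^ty_{ij}^t,
\qquad
d_H(X,Y)=\sum_{i<j}\sum_{t=0}^{n-1}|x_{ij}^t-y_{ij}^t| .
\]

\begin{prop}\label{prop:count}
Every tree $X$ has exactly $\frac{n^3-n}{3}$ zero entries, and $\langle X,X\rangle=\frac{n^3-n}{3}$.
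\end{prop}

\noindent{\bf Proof}
The ordered pair $(i,j)$ contributes $n-|C_{ij}|$ zeros, so we must count the triples $(i,j,k)\in[n]^3$ with $k\notin C_{ij}$. No constant triple qualifies. For each of the other $n^3-n$ triples, the smallest cluster containing it splits with two entries on one side and a {\em lone} entry on the other. If the third entry is lone, then $C_{ij}$ lies on the side opposite to $k$. Otherwise $C_{ij}$ is the whole cluster, and contains $k$. Rotating a triple rotates the position of its lone entry, so exactly one third of these triples qualify.

Apart from the zeros and the $n$ entries $x_{ii}^0$, the array consists of ones with $i\ne j$. There are $\frac23(n^3-n)$ of these, and half of them have $i<j$. \hfill$\Box$

\section{The Sublevel Set guarantee}
\label{sec:ss}
Fix the data $S$ and a tree $X$. The Sublevel Set problem of \citet{meila20} is the LP below. Its variables are $y_{ij}^t$ for $i,j\in[n]$ and $1\le t\le n-1$, the constraints range over these indices, and $y_{ij}^0\equiv1$.
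\begin{align}
\text{(SS)}\qquad \delta=\min_Y\quad&\langle X,Y\rangle\notag\\
\text{s.t.}\quad&\loss(S,Y)\leq\loss(S,X),\label{eq:sub}\\
&y_{ij}^t\geq y_{ij}^{t+1}\quad\text{for } t\le n-2,\label{eq:mono}\\
&y_{ij}^t+y_{jk}^t\geq y_{ik}^t,\label{eq:tri}\\
&\textstyle\sum_{j\in U}y_{ij}^t\geq|U|-t\quad\text{for } i\in U\subseteq[n],\ |U|>t,\label{eq:spread}\\
&y_{ij}^t=y_{ji}^t\in[0,1],\quad y_{ii}^t=0.\label{eq:box}
\end{align}

\begin{theorem}[Stability Theorem]\label{thm:ss}
For any $S$ and any tree $X$, let $\delta$ be the value of (SS). Every tree $Y$ with $\loss(S,Y)\leq\loss(S,X)$ satisfies
\[
d_H(X,Y)\;\leq\;\epsilon\;=\;2\left(\frac{n^3-n}{3}-\delta\right).
\]
\end{theorem}

\noindent{\bf Proof}
The tree $Y$ satisfies \eqref{eq:sub} by assumption, and \eqref{eq:mono} and \eqref{eq:box} by \eqref{eq:x}. For $t\ge1$, the maximal clusters of $Y$ among those of size at most $t$ partition $[n]$, and $y_{ij}^t=0$ exactly when $i$ and $j$ share a block. Sharing a block is transitive, which gives \eqref{eq:tri}. At most $t$ points lie in the block of $i$, which gives \eqref{eq:spread}. Thus $Y$ is feasible, and $\langle X,Y\rangle\geq\delta$. Since $|x-y|=(x-y)^2$ for $x,y\in\{0,1\}$, Proposition \ref{prop:count} yields
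\[
d_H(X,Y)=\langle X,X\rangle+\langle Y,Y\rangle-2\langle X,Y\rangle
\leq 2\,\frac{n^3-n}{3}-2\delta. \tag*{$\Box$}
\]

\paragraph{Relation to the printed statement}
Theorem \ref{thm:ss} is Theorem 2 of \citet{meila20}, read with the conventions under which the results quoted there are valid. Besides writing $y$ for a misprinted $x$ in \eqref{eq:spread} and \eqref{eq:box}, we have made two corrections.

The first concerns the range of summation. The original sums over all ordered pairs and over $t\geq1$, while its constant belongs to sums over $i<j$ and $t\geq0$. Mark the original sums with a prime. The loss is doubled, so the feasible set is the same, and $d_H'=2d_H$ and $\delta'=2\delta-n(n-1)$. Hence Theorem \ref{thm:ss} is {\em equivalent} to
\begin{equation}\label{eq:primed}
d_H'(X,Y)\leq2\left(\frac{n(n-1)(2n-1)}{3}-\delta'\right).
\end{equation}
The constant here cannot be replaced by $(n^3-n)/3$. Take $n=3$ and $S_{ij}=1$ for $i\ne j$, and let $X$ and $Y$ have the clusters $\{1,2\}$ and $\{1,3\}$ respectively. Their losses are equal, and $d_H'(X,Y)=4$. By \eqref{eq:spread}, every feasible array has $y_{ij}^1=1$ for $i\neq j$ and $y_{31}^2+y_{32}^2\geq1$. So $\delta'\ge8$, and $Y$ attains this value. The printed radius is then $0$, whereas \eqref{eq:primed} holds with equality.

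The second concerns the levels. The original describes level $t$ as having $n-t$ clusters, but Dasgupta's loss and constraint \eqref{eq:spread} refer to the levels in \eqref{eq:x}. The printed statement also fails with its own description. Take $n=18$, $S=0$, and a tree whose first nine merges create disjoint pairs. For $1\le t\leq9$, each point $i$ is separated from at least $16$ others. Applying \eqref{eq:spread} to $i$ together with $16$ such points gives
\[
\delta'\geq18\sum_{t=1}^{9}(17-t)=1944>1938=\frac{18^3-18}{3},
\]
so the printed radius is negative, although all trees have the same loss.

\section{Conclusion}
The SS guarantee for hierarchical clustering follows from two elementary facts. Each level $t\ge1$ of a tree is a partition into blocks of size at most $t$, and a binary split that divides a triple leaves exactly one entry alone. The first makes trees feasible for the LP, and the second gives them a common norm. The loss enters only through \eqref{eq:sub}, so the same proof applies to any other loss defined on arrays, and to any tighter relaxation that still contains all trees. How small the OI is on real data is a separate question, which this proof does not address.

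\end{document}
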